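# Correlated Gaussian Noise Cannot Replace Sensitivity Reduction in Private Non-convex ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\rho=\sqrt{d\log(1/\delta)}/(\epsilon N)$. Tran and Cutkosky privately find a gradient of norm about $\rho^{1/2}$ with tree-aggregated momentum, and about $\rho^{2/3}$ by also using smoothness in the privacy analysis. We prove that the first exponent is optimal for every method that releases linear functions of clipped gradients with Gaussian noise calibrated to the clipping norm. The bound allows any noise covariance, any optimizer, any number of steps, and full privacy amplification by shuffling or sampling. With Lipschitz derivatives up to order $p$, the optimal rate of these methods is $\rho^{2p/(3p+1)}$, so no finite order of smoothness yields the exponent $2/3$. Our bounds match up to constants for $d\ge N^{\Omega(1)}$, and up to $o(1)$ in the exponent already in polylogarithmic dimension. The Gaussian assumption is necessary: we construct a data-independent noise with which the same class attains $\tilde O(\rho^{2/3})$.

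## 1 Introduction

A model trained on personal records can reveal those records. The standard protection is to require that no single record noticeably changes the distribution of what is published.

**Definition 1** (Differential Privacy [Dwork et al., 2006]). An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $P[\mathcal M(D)\in E]\le e^\epsilon P[\mathcal M(D')\in E]+\delta$ for all events $E$ and all datasets $D,D'$ that differ in one record.

We study private empirical risk minimization (ERM) with a smooth non-convex loss. The goal is to find $\hat w\in\mathbb R^d$ with small $\|\nabla F(\hat w)\|$, where
$$F(w)=\frac1N\sum_{i=1}^N f(w,x_i).$$

Noisy gradient descent achieves $\tilde O(\rho^{1/2})$ [Zhang et al., 2017, Wang et al., 2017]. Tran and Cutkosky [2022] give two further algorithms. The first, DP-NSGD, aggregates momentum with a binary tree and achieves $\tilde O(\rho^{1/2}+N^{-1/2})$. Its privacy proof uses only a bound on the gradient norms. The second achieves $\tilde O(\rho^{2/3}+N^{-1/2})$ by *sensitivity reduction*: its privacy proof uses the fact that an example's gradient changes little between epochs. They ask whether amplification by shuffling can improve these algorithms. Arora et al. [2023] also obtain the exponent $2/3$ and prove a general lower bound of $\Omega(\rho)$. Lowy et al. [2024] improve the upper bound in low dimension using the exponential mechanism.

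DP-NSGD belongs to a large family of methods that add correlated Gaussian noise to clipped gradients [Kairouz et al., 2021, Denisov et al., 2022, Koloskova et al., 2023]. Correlation provably helps on some quadratic problems [Choquette-Choo et al., 2024a], and it can be combined with amplification [Choquette-Choo et al., 2024b]. These methods stay private even when the loss is not smooth, so it would be valuable if one of them reached the exponent $2/3$.

To our knowledge, no previous result excludes this. The stochastic lower bound of Arjevani et al. [2019] uses noise that is chosen adversarially and concentrated on one undiscovered direction. Arora et al. [2023] point out that an optimizer might evade such bounds by exploiting the structure of privacy noise. Drori and Shamir [2020] treat SGD itself, and Menart and Nikolov [2025] bound the running time of private convex optimization.

**Contributions.** We determine the optimal rate of this family.

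1. Any Gaussian noise that is private for all clipped gradients contains an independent component as large, up to a constant, as the noise of full-batch private gradient descent. This holds even with a secret sampler (Theorem 3).
2. Every method in the family has error $\Omega(\rho^{2p/(3p+1)+O(1/\log d)})$ on losses that are smooth of order $p$ (Theorem 4). For $p=1$, this raises the known lower bound from $\rho$ to essentially $\rho^{1/2}$. Thus neither amplification nor a better aggregation scheme improves the exponent of DP-NSGD.
3. Normalized momentum with extrapolation matches the bound for every $p$ (Theorem 8). A non-Gaussian noise breaks it (Theorem 9).

**Organization.** Section 2 defines the family. Section 3 reduces correlated noise to independent noise, and Section 4 constructs the hard objective. Section 5 gives the two algorithms, and Section 6 concludes. Complete proofs are in the appendix.

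## 2 Preliminaries

**Assumptions.** Fix an integer $p\ge1$. A loss and dataset belong to $\mathcal F_p$ if each $f(\cdot,x)$ and its derivatives of orders $1,\dots,p$ are $1$-Lipschitz, and $F(0)-\inf F\le1$. The class $\mathcal F_1$ is the setting of Tran and Cutkosky with unit constants.

We write $[g]_k$ for the supremum of $|\partial_t^k g(w+te)|$ over points $w$ and unit vectors $e$. This equals the largest operator norm of the $k$th derivative of $g$. The letters $c,C$ denote positive constants that depend only on $p$.

**Differential Privacy.** Put $\Lambda=\log(1/\delta)$. We assume throughout that
$$\epsilon\le1,\qquad \delta\le\frac{\epsilon}{1000N},\qquad\rho\le1 .$$
These imply $d\le N^2$, $\rho\ge1/N$ and $\delta\le\epsilon^2/1000$.

We use the following facts about zero-concentrated DP (zCDP) [Bun and Steinke, 2016]. A query of sensitivity $\Delta$ with $\mathcal N(0,vI)$ noise is $\Delta^2/(2v)$-zCDP. An $(\epsilon_0,0)$-DP mechanism is $\epsilon_0^2/2$-zCDP. These parameters add under adaptive composition, and $\epsilon^2/(8\Lambda)$-zCDP implies $(\epsilon,\delta)$-DP.

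**Gradient perturbation.** A *gradient perturbation method* with $T$ steps has three parts.

- A *sampler* draws weights $\pi_{t,i}\ge0$ independently of the data. Their joint law is arbitrary, provided that $b_t=\sum_i\pi_{t,i}$ has mean $1$ and variance at most $1$. The weights may be kept secret.
- An *optimizer* uses the values released so far to choose a point $w_t$ and a clipping map $\phi_t$ from $\mathbb R^d$ to its unit ball. The map must be $4$-Lipschitz on $\{g:\|g\|\ge1/4\}$. At the end, the optimizer outputs any point $\hat w$.
- A *matrix* $A$ with $Td$ columns specifies what is released.

The method computes
$$g_t=\sum_{i=1}^N\pi_{t,i}\,\phi_t(\nabla f(w_t,x_i)),\qquad Y=A\,(g_1,\dots,g_T)+\zeta, \tag{1}$$
where the noise $\zeta$ is independent of the data and the sampler. Each entry of $Y$ is released once the $g_t$ it involves are available. The method is *Gaussian* if $\zeta\sim\mathcal N(0,I)$.

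**Definition 2** (Calibration to clipping). The method is *calibrated to clipping* if $Y$ is $(\epsilon,\delta)$-DP whenever the maps $x\mapsto\phi_t(\nabla f(w_t,x))$ are replaced by arbitrary maps into the unit ball.

The samplers include reshuffling, cyclic order, and Poisson or balls-in-bins batches of expected size at least one. The clipping maps include $g/\max(\|g\|,\tau)$ and $g/(\|g\|+\tau)$ for any adaptively chosen $\tau>0$. The matrix can produce any nonsingular noise covariance across steps and coordinates.

Hence DP-SGD, DP-FTRL, matrix mechanisms and DP-NSGD are all covered, with any post-processing. So is variance reduction that clips gradients before subtracting them, since the sampler may repeat an example. The second algorithm of Tran and Cutkosky also has the form (1), but its noise is calibrated using smoothness.

## 3 From Correlated Noise to Independent Noise

Suppose full-batch gradient descent adds independent noise $\mathcal N(0,I/\omega_t)$ at step $t$. Composition allows a total precision $\sum_t\omega_t$ of order $N^2\epsilon^2/\Lambda=d/\rho^2$. Our first result shows that correlation and amplification cannot increase this budget.

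**Theorem 3** (Noise budget). *For every Gaussian method calibrated to clipping, there are $\omega_1,\dots,\omega_T>0$ such that*
$$A^\top A\preceq \operatorname{diag}(\omega_1I_d,\dots,\omega_TI_d),\qquad \sum_t\omega_t\le\frac{1600\,d}{\rho^2}.$$
*Consequently, its releases can be simulated online from $g_t+z_t$, where the $z_t\sim\mathcal N(0,I_d/\omega_t)$ are independent.*

*Proof sketch.* Take the bounded stream that $A$ stretches most, and project $Y$ onto its image. Each example shifts a standard Gaussian by a random amount. Privacy bounds an exponential moment of this shift, and Jensen's inequality then bounds its mean by $O(\epsilon/\sqrt\Lambda)$, whatever the sampler. Summing over examples bounds the norm of $A$. A block version of the little Grothendieck inequality turns this into the diagonal bound. See Appendix A. ∎

A related fact for full batches is due to Kalinin et al. [2026], who show that a diagonal matrix minimizes the prefix-sum error in that case.

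## 4 Lower Bound for Gaussian Gradient Perturbation

**Theorem 4** (Utility lower bound). *Let $d\ge C\log^3(2/\rho)$. For every Gaussian method calibrated to clipping, with any number of steps, there is an instance in $\mathcal F_p$ on which*
$$\mathbb E\|\nabla F(\hat w)\|\ \ge\ c\,\rho^{\frac{2p}{3p+1}+\frac{C}{\log d}} .$$
*In particular, if $d\ge N^\gamma$, the error is at least $c\,e^{-C/\gamma}\rho^{2p/(3p+1)}$.*

The exponent comes from a simple count. Learning a random direction in $\mathbb R^d$ from a gradient of size $a$ takes precision about $d/a^2$. Smoothness of order $p$ leaves room for $K=a^{-1-1/p}$ such tasks in sequence. Setting $Kd/a^2=d/\rho^2$ gives $a=\rho^{2p/(3p+1)}$.

The difficulty is that every task must use $\Omega(d)$ coordinates. The dense weak hiding instance of Peng et al., as presented by Zhou [2026], gates each stage on correlation with a hidden vector, but gives each stage its own block of coordinates. Here that would lose a factor of $K$. We borrow its gates, and the soft projection and hidden chain of Carmon et al. [2020]. The new ingredient is that all tasks share one block, while a counter stored in a few small blocks selects the current task. Advancing the counter requires a hidden key, and the gradient points toward that key only after the current task is solved.

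**The construction.** Fix a smooth nondecreasing $\vartheta$ that equals $0$ on $(-\infty,1/4]$ and $\pi/2$ on $[1/2,\infty)$. Define
$$\Gamma=\sin^2\vartheta,\qquad\Psi(s)=\int_0^s\Gamma(2t)\,dt,\qquad\mu=2+5\max\Gamma',\qquad\sigma(y)=\frac{y}{\sqrt{1+\|y\|^2}} .$$
Thus $\Psi=0$ on $(-\infty,1/8]$ and $\Psi'=1$ on $[1/4,\infty)$.

Take integers $q,H\ge1$ and a complete $4q$-ary tree of height $H$. Write $\nu j$ for the $j$th child of a node $\nu$. Put $K=q^H$, $r_1=2$ and $r_{h+1}^2=8\mu q\,r_h^2$. The variables are a block $y_0\in\mathbb R^n$ and blocks $y_{h,j}\in\mathbb R^{n'}$ for $1\le h\le H$ and $1\le j\le4q$.

Each leaf $\nu$ has a unit vector $u_\nu\in\mathbb R^n$, its *secret*. Set
$$s_\nu=\langle u_\nu,\sigma(y_0)\rangle,\qquad B_\nu=2(1+s_\nu),\qquad\chi_\nu=\Gamma(s_\nu).$$
Each node $\nu$ of height $h\ge1$ has unit vectors $v_{\nu,1},\dots,v_{\nu,4q}\in\mathbb R^{n'}$, its *keys*. Set
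$$s_{\nu,j}=\langle v_{\nu,j},\sigma(y_{h,j}/r_h)\rangle,\qquad\gamma_{\nu,j}=(1-\Gamma(s_{\nu,j}))\prod_{i<j}\Gamma(s_{\nu,i}),$$
$$W_{\nu,j}=B_{\nu j}+2r_h^2\,\chi_{\nu j}\,(1+s_{\nu,j}),$$
$$B_\nu=\mu r_h^2\sum_j\Psi(s_{\nu,j})+\sum_j\gamma_{\nu,j}W_{\nu,j},\qquad\chi_\nu=\Gamma\Big(\frac1{4q}\sum_j\Gamma(s_{\nu,j})\Big).$$
The weights $\gamma_{\nu,j}$ sum to at most one and select the first child whose key is unmatched. The value $\chi_\nu$ signals that $\nu$ is finished. Finally, let
$$Q_h=\sqrt{1+\|y_0\|^2}+\sum_{1\le h'\le h}\sum_jr_{h'}^2\sqrt{1+\|y_{h',j}/r_{h'}\|^2},\qquad U=Q_H-B_{\rm root}.$$

**Lemma 5.** *There is $M=C^H$ such that $U(0)-\inf U\le MK$, $[U]_1\le M\sqrt K$, and $[U]_k\le M$ for $2\le k\le p+1$. These bounds persist if any secrets or keys are replaced by zero.*

**Lemma 6.** *If $\|\nabla U(w)\|\le1/4$, then $\chi_{\rm root}(w)=1$.*

To describe what a query reveals, order the secrets and keys depth first. At node $\nu$, list the vectors in the subtree $\nu1$, then $v_{\nu,1}$, then the subtree $\nu2$, then $v_{\nu,2}$, and so on. Let $\nu_1,\dots,\nu_K$ be, in this order, the leaves reached using only child indices at most $q$. Let $U_k$ be $U$ with every vector after $u_{\nu_k}$ set to zero. In $U_k^-$, the vector $u_{\nu_k}$ is also set to zero.

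For an ancestor $\nu$ of $\nu_k$, let $j(\nu)$ index the child leading to $\nu_k$. Call a point *$k$-blind* if, computed with the true vectors, $s_{\nu_k}<1/8$ and $s_{\nu,j}<1/8$ for every ancestor $\nu$ and every $j\ge j(\nu)$.

**Lemma 7.** *(i) At a $k$-blind point, $\nabla U=\nabla U_k$ and $\chi_{\rm root}=0$. (ii) At every point, $\|\nabla U_k-\nabla U_k^-\|\le M$.*

To prove Theorem 4, we divide the precision budget into at most $K$ stages and answer with $U_k$ during stage $k$. By Lemma 7(ii), one stage is too short to learn $u_{\nu_k}$, so each query is blind with overwhelming probability. By Lemma 7(i), the optimizer then cannot distinguish this experiment from the real one. Failures are weighted by their precision, which is why the number of steps plays no role. Appendix B gives the details.

## 5 Private Normalized Momentum

Both algorithms below start from $w_0=w_1=m_0=0$ and take a target accuracy $a\le1$. They run $S=\lceil a^{-2}\rceil$ updates
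$$w_{t+1}=w_t-a\,m_t/\|m_t\| \tag{2}$$
with $0/0=0$, and return a uniformly random $\hat w\in\{w_1,\dots,w_S\}$. Gradients are projected onto the unit ball, which has no effect on $\mathcal F_p$.

The first algorithm shows that Theorem 4 is tight. Its update is not new. Extrapolated momentum is due to Cutkosky and Mehta [2020] for $p=2$ and to He [2024] for general $p$.

> **Algorithm 1: Extrapolated momentum with Gaussian noise**
>
> Set $a=\rho^{2p/(3p+1)}$, $\alpha=a^{1-1/p}$ and $T=pS$. Let $L_0,\dots,L_{p-1}$ be the Lagrange basis for the nodes $0,\dots,p-1$, and put $c_j=L_j(0)+(L_j(\alpha)-L_j(0))/\alpha$. For $t=1,\dots,S$, draw independent $z_{t,j}\sim\mathcal N(0,16T\rho^2I/d)$, set
> $$m_t=(1-\alpha)m_{t-1}+\alpha\sum_{j=0}^{p-1}c_j\Big[\nabla F\big(w_{t-1}+\tfrac j\alpha(w_t-w_{t-1})\big)+z_{t,j}\Big],$$
> and apply (2).

**Theorem 8** (Privacy and utility guarantee). *Algorithm 1 is a Gaussian method calibrated to clipping. On $\mathcal F_p$, it achieves $\mathbb E\|\nabla F(\hat w)\|\le C\rho^{2p/(3p+1)}$.*

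One might expect Theorem 4 to extend to all data-independent noise, but it does not. Consider a density with a wide envelope and a fine periodic ripple. The envelope hides large shifts, while the ripple allows small shifts to be estimated at their own scale. Such noise acts like clipping of gradient differences, and subsampling makes its privacy cost small.

We combine this noise with the recursive estimator of Cutkosky and Orabona [2019], which also motivates sensitivity reduction. The decoder is a one-bit estimator of the kind used in local privacy [Duchi et al., 2018].

> **Algorithm 2: Recursive momentum with periodic noise**
>
> Set $a=\rho^{2/3}$, $\lambda=6a\sqrt{\log N}$, $J=\lfloor d/(512a)\rfloor$ and $\Delta=2\sqrt d/\lambda$. Let $\psi$ be $4$-periodic, with $\psi(y)=2\operatorname{sign}(y)$ on $(-2,2)$.
>
> The noise is $\zeta=4Z+V$ with $Z,V$ independent. Here $P[Z=k]\propto e^{-|k|/(1+\Delta)}$ on $\mathbb Z$, and $V$ is an equal mixture of the uniform laws on $[-1,1)$ and $[-2,2)$.
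>
> For $t=1,\dots,S$, repeat the following $J$ times. Draw a secret uniform index $i$, a public uniform $\xi\in\{\pm1\}^d$ and fresh noise $\zeta$, and release
> $$Y=\lambda^{-1}\big\langle\xi,\ \nabla f(w_t,x_i)-(1-a)\nabla f(w_{t-1},x_i)\big\rangle+\zeta .$$
> Let $\hat v_t$ be the average of the $J$ vectors $\lambda\psi(Y)\xi$. Set $m_t=(1-a)m_{t-1}+\hat v_t$ and apply (2).

**Theorem 9** (Privacy and utility guarantee). *Let $d\ge512$. For every value of the sign vectors, Algorithm 2 is a gradient perturbation method calibrated to clipping. On $\mathcal F_1$, it achieves $\mathbb E\|\nabla F(\hat w)\|\le C\rho^{2/3}\sqrt{\log N}$.*

## 6 Conclusions

Gaussian gradient perturbation calibrated to clipping has optimal exponent $2p/(3p+1)$, and independent noise already attains it. The gap between the two algorithms of Tran and Cutkosky is therefore inherent. It can be closed by relying on smoothness for privacy, by clipping gradient differences, or by changing the noise distribution. It cannot be closed by changing the covariance, the sampler or the optimizer.

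**Limitations:** Theorem 4 does not apply to all private algorithms, and it does not decide whether the exponent $2/3$ can be improved. The matrix $A$ is fixed in advance. The Lipschitz condition on $\phi_t$ excludes, for example, tight clipping around a nonzero center. When $d=N^{o(1)}$, our bounds differ by a factor $\rho^{O(1/\log d)}$. Algorithm 2 uses $\Theta(d/\rho^2)$ gradients and is intended as a counterexample. We do not know whether a secret sampler is necessary for such an example.

## A Proof of Section 3

*Proof of Theorem 3.* Let $\|A\|_*=\max\{\|Ag\|:\|g_t\|\le1\text{ for all }t\}$. We may assume that it is positive.

**Bounding the norm.** Let $g$ attain the maximum and let $e=Ag/\|A\|_*$. Put
$$X_i=\big\langle e,\ A(\pi_{1,i}g_1,\dots,\pi_{T,i}g_T)\big\rangle .$$
Compare the dataset in which all examples contribute zero with the one in which example $i$ instead contributes $g_t$ at step $t$. By calibration, $Z+X_i$ and $Z$ are $(\epsilon,\delta)$-indistinguishable, where $Z\sim\mathcal N(0,1)$ is independent of the sampler.

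Let $x=\sqrt{2\Lambda}$, so that $P[Z>x]\le\delta/2$. Then
$$P[X_i>x]\le2P[Z+X_i>x]\le5\delta .$$
Hence the event $E=\{\max_iX_i\le x\}$ has $P[E^c]\le5N\delta\le\epsilon/200$.

Let $\lambda=x/12$. The function $y\mapsto e^{\lambda\min(y,3x)}$ takes values in $[0,\delta^{-1/2}]$, so privacy gives
$$\mathbb E\,e^{\lambda\min(Z+X_i,3x)}\le e^{\epsilon}e^{\lambda^2/2}+\sqrt\delta .$$
Restricting to $E\cap\{Z\le2x\}$ shows that the left side is at least
$$\mathbb E[e^{\lambda X_i}\mathbf 1_E]\;e^{\lambda^2/2}\,P[Z\le2x-\lambda]\ \ge\ (1-\delta)\,e^{\lambda^2/2}\,\mathbb E[e^{\lambda X_i}\mathbf 1_E].$$
Since $\delta\le\epsilon^2/1000$, it follows that $\mathbb E[e^{\lambda X_i}\mid E]\le e^{2\epsilon}$. By Jensen's inequality,
$$\mathbb E[X_i\mid E]\le2\epsilon/\lambda\le17\epsilon/\sqrt\Lambda .$$

Let $\bar b_t=\mathbb E[b_t\mid E]$. Cauchy–Schwarz gives $|\bar b_t-1|\le\sqrt{P[E^c]}/P[E]\le0.08$. Therefore
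$$\frac{17N\epsilon}{\sqrt\Lambda}\ \ge\ \sum_i\mathbb E[X_i\mid E]=\big\langle e,A(\bar b_1g_1,\dots,\bar b_Tg_T)\big\rangle\ \ge\ 0.92\,\|A\|_* ,$$
and so $\|A\|_*\le19\sqrt d/\rho$.

**Diagonal domination.** We use the classical truncation argument for Grothendieck-type inequalities (see Pisier [2012]). By semidefinite duality, with both programs strictly feasible,
$$\Omega:=\min\Big\{\sum_t\omega_t:\ A^\top A\preceq\operatorname{diag}(\omega_tI_d)\Big\}=\max\big\{\mathbb E\|Ag\|^2:\ \mathbb E\|g_t\|^2\le1\text{ for all }t\big\}.$$
The maximum is over random $g$. It depends only on second moments, so a centered Gaussian $g$ attains it.

Write $g_t=g_t'+g_t''$, where $g_t'$ is the projection of $g_t$ onto the unit ball. Then $\|g_t''\|=(\|g_t\|-1)_+\le\|g_t\|^2/4$. Since $\mathbb E\|g_t\|^4\le3$, we get $\mathbb E\|g_t''\|^2\le1/4$. The triangle inequality in $L^2$ now gives $\sqrt\Omega\le\|A\|_*+\sqrt\Omega/2$. Hence $\Omega\le1444\,d/\rho^2$. Increase the $\omega_t$ slightly to make them positive.

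**Simulation.** Let $D=\operatorname{diag}(\omega_tI_d)$. Then $AD^{-1}A^\top\preceq I$, so we can write $\zeta=Az+\zeta'$ with independent Gaussians $z\sim\mathcal N(0,D^{-1})$ and $\zeta'$. Each entry of $Y=A(g+z)+\zeta'$ is a function of $\zeta'$ and of those $g_t+z_t$ that it involves. ∎

## B Proof of Section 4

### B.1 The hard objective

We drop the subscript $\nu$ from $s_{\nu,j}$, $\gamma_{\nu,j}$ and $W_{\nu,j}$ when it is clear. By induction on the height $h$,
$$0\le W_j\le5r_h^2,\qquad0\le B_\nu\le r_{h+1}^2. \tag{3}$$
Indeed, leaves have $B_\nu\le4=r_1^2$, and other nodes have $B_\nu\le(4\mu q+5)r_h^2\le r_{h+1}^2$.

*Proof of Lemma 5.* Call $g$ *$(r,M)$-regular* if $|g|\le Mr^2$, $[g]_1\le Mr$, and $[g]_k\le M$ for $2\le k\le p+1$. We claim that at height $h$, the function $r_{h+1}^2\chi_\nu$ is $(r_{h+1},C)$-regular and $B_\nu$ is $(r_{h+1},C^{h+1})$-regular.

The derivatives of $\sigma$ along a line are bounded independently of the dimension, because the line and the origin lie in a plane. This proves the claim for leaves.

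Let $h\ge1$, and differentiate along a unit vector whose component in the block $y_{h,j}$ is $e_j$. The $k$th derivatives of $s_j$, $\Psi(s_j)$, $\Gamma(s_j)$ and $\vartheta(s_j)$ are at most $C\|e_j\|^k/r_h^k$ in absolute value. Moreover, $\sum_j\|e_j\|\le2\sqrt q$, and $\sum_j\|e_j\|^k\le1$ for $k\ge2$. This has three consequences.

- The function $\mu r_h^2\sum_j\Psi(s_j)$ is $(r_{h+1},C)$-regular.
- The average $\frac1{4q}\sum_j\Gamma(s_j)$ has first derivative at most $C/r_{h+1}$ and higher derivatives at most $C/r_{h+1}^2$. By the chain rule, so does $\chi_\nu$.
- The $k$th derivative of the vector $(\vartheta(s_j))_j$ has Euclidean norm at most $C/r_h^k$. By Lemma 11 and the chain rule, $\sum_j|\partial^k\gamma_j|\le C/r_h^k$.

By the induction hypothesis and Leibniz's rule, each $W_j$ is $(r_h,O(C^h))$-regular. By the last bullet and Leibniz's rule, so is $\sum_j\gamma_jW_j$. Each level thus multiplies the regularity constant by a fixed factor, which proves the claim.

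Finally, $Q_H$ is minimized at $0$, with $[Q_H]_1\le r_{H+1}$ and $[Q_H]_k\le C$ for $2\le k\le p+1$. Since $r_{H+1}^2=4(8\mu)^HK$, the lemma follows from (3) and the claim. We used only that the secrets and keys have norm at most one. ∎

*Proof of Lemma 6.* We prove the following by induction on the height $h$ of $\nu$. For every constant $\kappa\ge0$,
$$\|\nabla(Q_h-B_\nu-\kappa\chi_\nu)\|\le1/4\quad\Longrightarrow\quad\chi_\nu=1 .$$

For a leaf, the gradient is $\sigma(y_0)-\lambda D\sigma(y_0)u_\nu$ with $\lambda=2+\kappa\Gamma'(s_\nu)\ge2$. Lemma 10 gives $s_\nu>1/2$, so $\chi_\nu=1$.

For $h\ge1$, the gradient in the block $y_{h,j}$ is $r_h(\sigma-\lambda_jD\sigma\,v_{\nu,j})$, evaluated at $y_{h,j}/r_h$, where
$$\lambda_j=\frac1{r_h^2}\frac{\partial(B_\nu+\kappa\chi_\nu)}{\partial s_j}\ \ge\ \mu\Psi'(s_j)-5\Gamma'(s_j)+2\gamma_j\chi_{\nu j}. \tag{4}$$
To see (4), note first that $\chi_\nu$ is nondecreasing in $s_j$. Also, with the $W_i$ held fixed, $\sum_i\gamma_iW_i$ is an affine function of $\Gamma(s_j)\in[0,1]$ with values in $[0,5r_h^2]$, so its slope is at least $-5r_h^2$.

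Assume that the gradient has norm at most $1/4$. If $s_j\in[1/4,1/2]$, then (4) gives $\lambda_j\ge2$, contradicting Lemma 10. So no $s_j$ lies in this interval.

Suppose that some $s_j<1/4$, and take the first such $j$. Then $\gamma_j=1$ and the other weights vanish. The gradient in the blocks of height below $h$ is therefore that of $Q_{h-1}-B_{\nu j}-\kappa'\chi_{\nu j}$, with $\kappa'=2r_h^2(1+s_j)\ge0$. By induction, $\chi_{\nu j}=1$. Now (4) gives $\lambda_j\ge2$, again contradicting Lemma 10.

Hence every $s_j>1/2$, and $\chi_\nu=1$. The lemma is the case of the root with $\kappa=0$. ∎

*Proof of Lemma 7.* (i) The $k$-blind points form an open set, on which $\chi_{\nu_k}=0$. Let $\nu$ be an ancestor of $\nu_k$ of height $h$, and put $j=j(\nu)\le q$. On this set, $\Psi(s_i)=\Gamma(s_i)=0$ for $i\ge j$. So $\gamma_i=0$ for $i>j$, and $\chi_\nu=0$ because $(j-1)/(4q)<1/4$. Thus $\chi$ vanishes along the whole path to $\nu_k$, and
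$$B_\nu=\sum_{i<j}\big(\mu r_h^2\Psi(s_i)+\gamma_iW_i\big)+B_{\nu j}\prod_{i<j}\Gamma(s_i).$$
Unrolling this formula along the path involves no vector after $u_{\nu_k}$. The same formula holds when those vectors are zero. So $U=U_k$ on this open set.

(ii) The secret $u_{\nu_k}$ enters only through one term $W$ of its parent, whose key is zero in $U_k$. Therefore
$$U_k^--U_k=\big(2s_{\nu_k}+8\Gamma(s_{\nu_k})\big)\prod_{\nu}\gamma_{\nu,j(\nu)},$$
where the product is over the $H$ ancestors and the weights are those of $U_k$. Each weight lies in $[0,1]$ and is $C$-Lipschitz. The gradient has norm at most $CH$, which is at most $M$ after enlarging the constant in $M$. ∎

### B.2 Utility

*Proof of Theorem 4.* **The instance.** Set
$$a=\rho^{\frac{2p}{3p+1}},\qquad K_0=a^{-1-1/p},\qquad H=1+\Big\lfloor\frac{3\log(1/\rho)}{\log d}\Big\rfloor,\qquad q=\lceil K_0^{1/H}\rceil .$$
Then $a=\rho\sqrt{K_0}$ and $K_0\le K\le2^HK_0$. Since $K_0\le1/\rho$, we have $q\le2d^{1/3}$.

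Take $n'=\lceil d^{1/3}\rceil$. The small blocks use at most $16Hd^{2/3}$ coordinates. Reserve one further coordinate $w^\circ$, and give the remaining $n$ coordinates to $y_0$. The assumption on $d$ ensures $n\ge d/2$.

Draw all secrets and keys independently and uniformly from their unit spheres. With $\ell=a^{1/p}$ and $\theta=10^{-5}\,2^{-H}a/M$, define
$$f(w,x)=\theta\ell\,U(w/\ell)+x\,w^\circ ,$$
where $U$ ignores $w^\circ$. Choose records $x_i\in\{1/2,-1/2,-1/4\}$ that sum to zero, so that $F(w)=\theta\ell\,U(w/\ell)$. Lemma 5 gives
$$F(0)-\inf F\le\theta\ell MK\le1,\qquad[F]_1\le\theta M\sqrt K\le\tfrac12,\qquad[F]_k\le\theta M\ell^{1-k}\le1$$
for $2\le k\le p+1$. So the instance is in $\mathcal F_p$. Every per-example gradient has norm at least $1/4$, and this remains true if $U$ is replaced by $U_k$ or $U_k^-$.

**Stages.** Apply Theorem 3. Since $\mathbb Eb_t^2\le2$, with probability at least $1/2$ the sampler satisfies
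$$\sum_t\omega_tb_t^2\le\Omega_0:=6400\,d/\rho^2 .$$
Fix such an outcome of the sampler, together with $\zeta'$ and the optimizer's coins. The method is now a deterministic adaptive algorithm that observes $g_t+z_t$. Write $w_{T+1}=\hat w$. Let $\beta=2\Omega_0/K$, and assign each time $t\le T+1$ to the stage
$$k(t)=1+\Big\lfloor\beta^{-1}\sum_{t'<t}\omega_{t'}b_{t'}^2\Big\rfloor\le K .$$
In the *ideal experiment*, $g_t$ is computed with $U_{k(t)}$ in place of $U$.

**Queries are blind in the ideal experiment.** Fix $t$ and let $k=k(t)$. We use the standard cap bound: if $u$ is uniform on the unit sphere of $\mathbb R^m$ and $\|y\|\le1$, then $P[\langle u,y\rangle\ge1/8]\le e^{-m/128}$.

The point $w_t$ is independent of all vectors after $u_{\nu_k}$. So the conditions on keys in the definition of $k$-blindness fail at $w_t/\ell$ with probability at most $4qHe^{-n'/128}$.

For the secret, consider a reference experiment that uses $U_k^-$ in stage $k$ and is otherwise ideal. In it, $w_t$ is independent of $u_{\nu_k}$. By Lemma 7(ii) and the Lipschitz property of the clipping maps, the conditional means of the observation at a time $t'$ in stage $k$ differ between the two experiments by at most $4b_{t'}\theta M$.

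The times $t'<t$ in stage $k$ satisfy $\sum\omega_{t'}b_{t'}^2<\beta$. Let $\mathcal L$ be the likelihood ratio of the ideal to the reference experiment before time $t$. A mean shift of size $x$ at precision $\omega$ has a likelihood ratio with second moment $e^{\omega x^2}$. Iterated conditioning therefore gives
$$\mathbb E_{\rm ref}\,\mathcal L^2\le\exp(16\theta^2M^2\beta)\le e^{n/256},$$
where we used $\theta^2M^2\le10^{-10}\rho^2K$. By Cauchy–Schwarz,
$$P_{\rm ideal}\big[s_{\nu_k}(w_t/\ell)\ge1/8\big]\le\sqrt{e^{n/256}\,e^{-n/128}}=e^{-n/512}.$$

Thus $w_t/\ell$ fails to be $k(t)$-blind with probability at most
$$\eta=4qHe^{-n'/128}+e^{-n/512}.$$
Because $d^{1/3}\ge C^{1/3}\log(2/\rho)$, a large enough $C$ ensures $\Omega_0\eta\le1/100$.

**Returning to the real experiment.** At a blind query, the two experiments have the same conditional mean by Lemma 7(i). At any other query, the means differ by at most $2b_t$, because of clipping. Apply the chain rule to the joint law of the hidden vectors and the observations:
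$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le\sum_t\frac{\omega_t}2(2b_t)^2\eta\le2\Omega_0\eta\le\frac1{50}.$$
By Pinsker's inequality, the total variation distance is at most $1/10$. So in the real experiment, $\hat w/\ell$ is $k(T+1)$-blind with probability at least $1/2$. In that case, Lemmas 7(i) and 6 give $\|\nabla F(\hat w)\|>\theta/4$.

Removing the conditioning gives $\mathbb E\|\nabla F(\hat w)\|\ge\theta/16$, and some fixed choice of hidden vectors achieves this bound. Finally, $2^HM\le C\rho^{-C/\log d}$. The last statement of the theorem follows from $\rho\ge1/N$. ∎

## C Proof of Section 5

### C.1 Privacy

*Algorithm 1.* For arbitrary clipped contributions, each of the $T$ averages has sensitivity $2/N$. The total zCDP parameter is
$$\frac{2T/N^2}{16T\rho^2/d}=\frac{\epsilon^2}{8\Lambda}.$$

*Algorithm 2.* Each release is a linear function of two steps that use the same example, plus independent noise, so the method has the form (1). For arbitrary clipped contributions, $|Y-\zeta|\le\Delta$.

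Consider the density of $\zeta$ at two points at distance at most $2\Delta$. The corresponding values of $Z$ differ by at most $1+\Delta$, and the density of $V$ lies in $[1/8,3/8]$. So the two densities differ by a factor of at most $3e<9$.

Given the past, the density of $Y$ is an average of $N$ such shifted densities, one per example. Replacing one example changes this average by a factor of at most $1+8/N$. Each release is therefore $(8/N,0)$-DP. There are $SJ\le d/(256\rho^2)$ releases, so the total zCDP parameter is at most $32SJ/N^2\le\epsilon^2/(8\Lambda)$. ∎

### C.2 Utility

Write $e_t=m_t-\nabla F(w_t)$. We apply Lemma 12 to each algorithm.

*Algorithm 1.* Let
$$\varphi(s)=\nabla F\big(w_{t-1}+\tfrac s\alpha(w_t-w_{t-1})\big),\qquad\mathcal T\varphi=\varphi(0)+\frac{\varphi(\alpha)-\varphi(0)}\alpha .$$
Then
$$e_t=(1-\alpha)e_{t-1}+\alpha\Big(\sum_jc_j\varphi(j)-\mathcal T\varphi\Big)+\alpha\sum_jc_jz_{t,j}.$$
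Since $c_j=\mathcal TL_j$, we have $|c_j|\le C$, and the middle term vanishes when $\varphi$ is a polynomial of degree below $p$. The Taylor remainder of $\varphi$ at $0$ has norm at most $(sa/\alpha)^p=s^pa$. So the middle term has norm at most $C\alpha a$.

The last term has second moment at most $C\alpha^2S\rho^2$. Lemma 12 bounds the error by
$$Ca+C\rho\sqrt{\alpha S}\le Ca+C\rho\,a^{-(p+1)/(2p)}=O(a).$$

*Algorithm 2.* The uniform component of $V$ on $[-2,2)$ contributes zero to $\mathbb E\,\psi(s+\zeta)$. For $|s|\le1$, the other component contributes $\frac12\cdot2s$. Hence $\mathbb E\,\psi(s+\zeta)=s$ for $|s|\le1$. For $|s|>1$, the expectation differs from $s$ by at most $3|s|$.

Fix the past and the sampled example, and let $v=\nabla f(w_t,x_i)-(1-a)\nabla f(w_{t-1},x_i)$. Then $\|v\|\le2a$, and Hoeffding's inequality gives $P[|\langle\xi,v\rangle|>\lambda]\le2N^{-4}$. Since $\mathbb E\,\xi\xi^\top=I$,
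$$\big\|\mathbb E[\lambda\psi(Y)\xi]-v\big\|\le3\cdot2ad\cdot2N^{-4}\le12a^2,$$
where we used $d\le N^2$ and $a\ge1/N$.

We have
$$e_t=(1-a)e_{t-1}+\hat v_t-\big(\nabla F(w_t)-(1-a)\nabla F(w_{t-1})\big).$$
Averaging over $i$ shows that the added term has conditional mean of norm at most $12a^2$. Its conditional variance is at most $4\lambda^2d/J\le4096\,\lambda^2a$. Lemma 12 with $\alpha=a$ bounds the error by $28a+128\lambda=O(\rho^{2/3}\sqrt{\log N})$. ∎

## D Technical Lemmas

**Lemma 10.** *If $\|v\|=1$, $\lambda\ge2$ and $s=\langle v,\sigma(y)\rangle\le1/2$, then $\|\sigma(y)-\lambda D\sigma(y)v\|>1/4$.*

*Proof.* Let $\tau=\sqrt{1-\|\sigma\|^2}$, so that $D\sigma=\tau(I-\sigma\sigma^\top)$. Suppose that $e=\sigma-\lambda D\sigma\,v$ has norm at most $1/4$. Then
$$\langle e,v\rangle=s-\lambda\tau(1-s^2)\ge-1/4 .$$
This gives $s\ge-1/4$, hence $1-s^2\ge3/4$. It follows that $\lambda\tau\le1$ and $\tau\le1/2$. But then
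$$\langle e,\sigma\rangle=1-\tau^2-\lambda\tau^3s\ge\tfrac34-\tfrac18>\tfrac14,$$
a contradiction. ∎

**Lemma 11.** *Define $G:\mathbb R^m\to\mathbb R^m$ by $G_j(z)=\cos^2z_j\prod_{i<j}\sin^2z_i$. As a map from $\ell_2$ to $\ell_1$, its $k$th derivative is bounded by a constant that depends only on $k$.*

*Proof.* The map is entire. For complex $z$, we have $|\cos z_i|^2+|\sin z_i|^2=\cosh(2\operatorname{Im}z_i)\ge1$. Backward induction on the index gives
$$\|G(z)\|_1\le\prod_i\cosh(2\operatorname{Im}z_i)\le e^{2\|\operatorname{Im}z\|^2}.$$
For real $z$ and real unit vectors $h_1,\dots,h_k$, apply Cauchy's formula to $G(z+\sum_it_ih_i)$ on the circles $|t_i|=1/k$. This gives $\|D^kG(z)[h_1,\dots,h_k]\|_1\le e^2k^k$. ∎

**Lemma 12** (Essentially Cutkosky and Mehta [2020]). *Run (2) on an instance in $\mathcal F_1$, and let $a\le\alpha\le1$. Suppose that $e_t=(1-\alpha)e_{t-1}+\beta_t+\xi_t$, where $\|e_0\|\le1$, $\|\beta_t\|\le\beta$, and the $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le V$. Then*
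$$\mathbb E\|\nabla F(\hat w)\|\le4a+2\beta/\alpha+2\sqrt{V/\alpha}.$$

*Proof.* Unrolling the recursion gives $\mathbb E\|e_t\|\le(1-\alpha)^t+\beta/\alpha+\sqrt{V/\alpha}$. Also, $\langle\nabla F(w_t),m_t/\|m_t\|\rangle\ge\|\nabla F(w_t)\|-2\|e_t\|$. By smoothness,
$$F(w_{t+1})\le F(w_t)-a\|\nabla F(w_t)\|+2a\|e_t\|+a^2/2 .$$
Sum over $t$, divide by $aS$, and use $1/(\alpha S)\le1/(aS)\le a$. ∎
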